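# Model Selection in Contextual Bandits via One Contracting Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Krishnamurthy and Athey (2021), which bounds the regret of Mod-IGW, a reduction from model selection in contextual bandits to offline oracles. The original analysis runs several inductions over the space of all policies. Ours tracks one number at each context: the largest amount by which an arm's prediction error exceeds half of its true gap. This number controls regret and, up to estimation and exploration terms, shrinks by a factor of four in every epoch. Epoch lengths only double, so the regret telescopes. The argument applies to the unmodified algorithm, covers general estimation rates, and removes a logarithmic factor from the additive cost of model selection.

## 1 Introduction

A contextual bandit algorithm that relies on regression must match its exploration to the accuracy of its reward estimates. With several candidate model classes, this accuracy is unknown. An algorithm that trusts a simple class for too long explores too little, which degrades its next estimate and hence its next round of exploration. A regret analysis has to show that this damage does not persist.

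Krishnamurthy and Athey (2021), henceforth KA, show this for their algorithm Mod-IGW. They represent action selection kernels as distributions over all policies, prove a policy evaluation bound, and derive a nonlinear recursion for a pair of inequalities between true and estimated policy regret. One induction bounds the damage caused by under-exploration. A second shows that the damage is repaired after a doubly logarithmic number of epochs (their Lemmas 6–11).

This paper starts from the observation that the damage does not need to be estimated. Fix a context, let $f$ be the vector of true mean rewards, and let $\Delta(a)=\max f-f(a)$. For a vector of predictions $g$, define the potential
$$u(g):=\max_a\Big\{|g(a)-f(a)|-\tfrac12\Delta(a)\Big\}.\tag{1}$$
It never exceeds one, however badly the algorithm has behaved. It also satisfies a *linear* recursion with coefficient $1/4$, for *every* value of the exploration parameter. We can therefore begin the analysis at any epoch from the trivial bound. Everything before that epoch adds only a constant multiple of the epoch's length to the regret, because $\sum_k 2^k4^{-k}<\infty$.

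The proof consists of one elementary lemma about vectors (Lemma 2), one telescoping sum, and substitution of the algorithm's parameters. It uses no result from KA.

### 1.1 Related Work

**Induction over policies.** Comparing true and estimated regret up to constant factors, epoch by epoch, is the method of Agarwal et al. (2014), who build on Dudík et al. (2011). Simchi-Levi and Xu (2020) brought it to inverse gap weighting with offline regression. Krishnamurthy et al. (2021) extended it to misspecified classes and introduced safe epochs. The algorithm and theorem studied here, and the insight that the algorithm corrects itself, are due to KA. A later version of that paper (Krishnamurthy et al., 2024) changes the algorithm and builds the self-correction epochs into its schedule. We treat the original version.

**Per-context analyses.** Inverse gap weighting originates with Abe and Long (1999). Foster and Rakhlin (2020) analyze it one context at a time for online oracles. The two properties of this rule that we use, and their pairing with the AM–GM inequality, are standard from their work and that of Simchi-Levi and Xu (2020).

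The closest analysis for offline oracles is that of Qin and Zhang (2026), who also argue at each context. Their Lemma 5 bounds true and estimated regret by each other in all epochs. Their Theorem 1 depends on the maximum, over all epochs, of the squared exploration parameter times the regression error. With the parameters of Mod-IGW, one early epoch of under-exploration would inflate such a bound for the rest of the run, so it does not give KA's guarantee.

Our contribution is to replace the two-sided induction by the single potential (1), which contracts fast enough to make a separate self-correction argument unnecessary.

## 2 Preliminaries

There are $K$ arms. In round $t$, a context and a reward vector $(x_t,r_t)$, with $r_t\in[0,1]^K$, are drawn independently from a distribution $D$. The learner sees $x_t$, picks $a_t$, and sees $r_t(a_t)$. A model is a map from context–arm pairs to $[0,1]$, and the true model is $f^*(x,a):=\mathbb E[r_t(a)\mid x_t=x]$. Cumulative regret is
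$$R_t:=\sum_{t'=1}^t\Delta(x_{t'},a_{t'}),\qquad \Delta(x,a):=\max_{a'}f^*(x,a')-f^*(x,a).$$

For an action selection kernel $p$, let $D(p)$ be the law of $(x,a,r(a))$ when $(x,r)\sim D$ and $a\sim p(\cdot|x)$. We write $\mathbb E_p$ for expectation over a fresh draw from $D(p)$. The misspecification of the model classes $\mathcal F_1,\dots,\mathcal F_M$ is measured by
$$b_i(p):=\inf_{f\in\mathcal F_i}\mathbb E_p[(f-f^*)^2],\qquad B_i:=\sup_p b_i(p).$$

### 2.1 Estimation Oracle

We need the following part of KA's Assumption 2.

**Assumption 1 (Estimation Oracle).** There are a constant $C_0\ge1$ and known positive rates $\xi_1,\dots,\xi_M$ with the following property. For any kernel $p$ and any $\zeta\in(0,1)$, the model $\hat f$ that EstOracle fits to $n$ independent draws from $D(p)$ satisfies, with probability at least $1-\zeta$,
$$\mathbb E_p[(\hat f-f^*)^2]\le\min_{k\in[M]}\big\{C_0b_k(p)+\xi_k(n,\zeta/M)\big\}.$$

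In the main text, the classes have VC subgraph dimensions $1\le d_1\le\dots\le d_M$, and
$$\xi_i(n,\zeta)=\frac{C_1d_i\ln(n)\ln(1/\zeta)}{n}.\tag{2}$$
The appendix allows general rates.

## 3 Algorithm

Mod-IGW takes as input $\tau_1\ge2$ and $\delta\in(0,1)$. Let $\tau_0=0$ and $\tau_{m+1}=2\tau_m$ for $m\ge1$. Epoch $m$ consists of the rounds in $(\tau_{m-1},\tau_m]$, and $m(t)$ is the epoch of round $t$. Define
$$n_m:=\tau_m-\tau_{m-1},\qquad \zeta_m:=\frac{\delta}{4Mm^2},\qquad \xi_{m,i}:=\xi_i(n_m,\zeta_m),$$
$$\gamma_{1,i}:=1,\qquad \gamma_{m+1,i}:=\sqrt{\frac{K}{8\xi_{m,i}}}.$$

For $g\in[0,1]^K$ with maximizer $\hat a$, and $\gamma>0$, the distribution $\mathrm{IGW}_\gamma(g)$ gives each $a\ne\hat a$ probability
$$\frac{1}{K+\gamma\,(g(\hat a)-g(a))},$$
and gives the remaining probability to $\hat a$.

The algorithm starts with $\hat f_1\equiv0$, $\gamma_1=1$ and $\mathcal I_1=[M]$. In epoch $m$ it does the following.

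1. Play $p_m(\cdot|x):=\mathrm{IGW}_{\gamma_m}(\hat f_m(x,\cdot))$ in every round, collecting the data $S_m$.
2. Fit $\hat f_{m+1}:=\mathrm{EstOracle}(S_m)$.
3. Form $\mathcal I_{m+1}$ by deleting from $\mathcal I_m$ each $i$ for which the misspecification test $\mathrm{MTOracle}(i,S_m,\zeta_m)$ returns True.
4. Set $i_{m+1}:=\min\mathcal I_{m+1}$ and $\gamma_{m+1}:=\gamma_{m+1,i_{m+1}}$.

We take $\min\emptyset=M$, a convention that does not affect the results.

### 3.1 Misspecification Test

The safe epoch of class $i$ is the last epoch in which its estimation rate dominates the smallest bias among the first $i$ classes:
$$m_i^*:=\sup\Big\{m:\ \xi_{m,i}\ge C_0\min_{k\le i}B_k\Big\},$$
where $\sup\emptyset=0$ and $\tau_\infty=\infty$. The next assumption is KA's Assumption 3. It says that the test rejects a class neither too early nor too late.

**Assumption 2 (Misspecification Test).** There are $0=\beta_0\le\beta_1\le\dots\le\beta_M\le\infty$ and $\beta_i'\in(0,1]$, with
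$$T_i:=\beta_i'\tau_{m_i^*}\le\beta_i,$$
such that the following holds for all $i$, $m$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, $\mathrm{MTOracle}(i,S_m,\zeta)$ returns False if $\tau_m\le T_i$ and returns True if $\tau_m>\beta_i$.

## 4 Main Result

Let $\mathrm{Reg}_m:=\mathbb E_{p_m}[\Delta(x,a)]$ and $\bar R_t:=\sum_{t'\le t}\mathrm{Reg}_{m(t')}$. KA define regret as $R_t$ and work with $\bar R_t$ in their proof. We bound both.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, with the rates (2). With probability at least $1-\delta$, for all $i,j\in[M]$ and all $3\le t\le T_i$, Mod-IGW satisfies*
$$\max\{R_t,\bar R_t\}\le\mathcal O\left(\tau_1+\beta_{j-1}+\sqrt{\frac{d_i}{d_j}}\sqrt{Kd_i\,t\ln(t)\ln\Big(\frac{M\ln t}{\delta}\Big)}\right).$$
*The implied constant depends only on $C_1$.*

For $t\le2$, regret is at most $\tau_1$. KA's Theorem 2 treats $\tau_1$ as a constant and has $\beta_{j-1}\ln(d_i/d_1)$ where we have $\beta_{j-1}$, so it follows from Theorem 1. If $j\le i$ and this logarithm is below one, apply Theorem 1 with $j=1$, which loses at most a factor $\sqrt e$. If $j>i$, both papers use only the trivial bound $t\le\beta_{j-1}$, for which KA's logarithm must be read as at least one.

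Taking $j=i$ gives KA's Corollary 2. If $B_{i^*}=0$, then $T_{i^*}=\infty$, and the choices $j=i^*$ and $j=1$ give their Corollaries 3 and 4.

**Corollary 1.** *In the setting of Theorem 1, suppose $B_{i^*}=0$. With probability at least $1-\delta$, for all $t$,*
$$R_t\le\tilde{\mathcal O}\Big(\tau_1+\min\big\{\beta_{i^*-1}+\sqrt{Kd_{i^*}t},\ \ d_{i^*}\sqrt{Kt}\big\}\Big).$$

## 5 Conclusion

The guarantee for Mod-IGW comes from a comparison of two rates: inverse gap weighting forgets old prediction errors faster than its epochs grow. The oracles are needed only to bound the regression error and to place the exploration parameter in a suitable interval.

**Limitations:** Like the theorem it reproves, Theorem 1 is stated in terms of the test's parameters $\beta_i$ and $\beta_i'$. KA separately estimate these parameters for a particular test, and we do not revisit that analysis.

## A Additional Preliminaries

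### A.1 General Estimation Rates

The analysis uses only two properties of the rates. For some $\kappa\ge1$,
$$\xi_{m,k}\le\xi_{m,i}\quad(k\le i),\qquad\qquad \xi_{m',i}\le\kappa\,\xi_{m,i}\quad(m\le m').\tag{3}$$
KA's analysis of general rates uses (3) with $\kappa=1$. Their validity conditions are introduced to order the classes and to make $\gamma_{m,i}$ non-decreasing in $m$, and we read them in that sense. Allowing $\kappa>1$ lets us cover the rates (2) exactly, since those can increase in the first few epochs.

### A.2 High Probability Events

Let
$$\varepsilon_m:=\mathbb E_{p_m}\big[(\hat f_{m+1}-f^*)^2\big].$$

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the following hold for all $m$, $i$ and $t$.*

*(a) $\varepsilon_m\le\min_k\{C_0B_k+\xi_{m,k}\}$.*

*(b) The test of class $i$ after epoch $m$ returns False if $\tau_m\le T_i$, and True if $\tau_m>\beta_i$.*

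*(c) $R_t\le2\bar R_t+\sqrt{t\ln(6/\delta)}$.*

*Proof.* Given the earlier epochs, $S_m$ is an independent sample from $D(p_m)$. Apply Assumption 1 with $\zeta=M\zeta_m$ and Assumption 2 with $\zeta=\zeta_m$. Each of (a) and (b) then fails with probability at most $\sum_mM\zeta_m=\pi^2\delta/24$.

The regret of round $t$ lies in $[0,1]$ and has conditional mean $\mathrm{Reg}_{m(t)}$ given the past. Since $e^y\le1+2y\le e^{2y}$ on $[0,1]$, the process $\exp(R_t-2\bar R_t)$ is a nonnegative supermartingale starting at one. Such a process ever reaches a level $c$ with probability at most $1/c$ (Ville, 1939). Hence, except with probability $\delta/6$, we have $R_t-2\bar R_t\le\ln(6/\delta)$ for all $t$. Also $R_t-2\bar R_t\le t$. The smaller of these two bounds is at most their geometric mean, which gives (c).

Finally, $\pi^2/12+1/6<1$. ∎

## B Analyzing Mod-IGW

We prove the following general guarantee and then specialize it to Theorem 1.

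**Theorem 2.** *Suppose Assumptions 1 and 2 and condition (3) hold. On the event of Lemma 1, for all $i,j\in[M]$ and $t\le T_i$,*
$$\bar R_t\le9\max\{\tau_1,2\beta_{j-1}\}+24\kappa^{3/2}\sum_{t'=\tau_1+1}^tW_{m(t')},\qquad W_m:=\frac{\gamma_{m-1,j}}{\gamma_{m-1,i}}\sqrt{K\xi_{m-1,i}}.\tag{4}$$

This is KA's Theorem 3 without the logarithmic factor on $\beta_{j-1}$, which is again to be read as at least one. They state the rate at confidence level $\zeta_m$, and we keep the sharper $\zeta_{m-1}$.

Their general rates also satisfy $\xi_i(n,\zeta)\ge\ln(1/\zeta)/n$. For $j\le i$ and $t\ge2\tau_1$, the sum in (4) is then at least $\frac12\sqrt{t\ln(4/\delta)}$, so Lemma 1(c) gives a bound of the same order for $R_t$. In the remaining cases, $R_t\le t\le\max\{2\tau_1,\beta_{j-1}\}$.

### B.1 Contraction at One Context

Fix $f\in[0,1]^K$, let $\Delta(a)=\max f-f(a)$, and define $u$ by (1). For $g\in[0,1]^K$ we have $0\le u(g)\le1$, where the lower bound comes from an arm with $\Delta(a)=0$.

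**Lemma 2.** *Let $g,h\in[0,1]^K$, $\gamma>0$, and $p=\mathrm{IGW}_\gamma(g)$. Then*
$$\sum_ap(a)\Delta(a)\le4u(g)+\frac{2K}{\gamma},\tag{5}$$
$$u(h)\le\frac{u(g)}{4}+\frac{K}{8\gamma}+2\gamma\sum_ap(a)\big(h(a)-f(a)\big)^2.\tag{6}$$

*Proof.* Let $\hat\Delta(a)=\max g-g(a)$. Every arm other than $\hat a$ has probability at most $1/K$, so $p(\hat a)\ge1/K$. Hence, for all $a$,
$$p(a)\hat\Delta(a)\le\frac1\gamma,\qquad\frac1{p(a)}\le K+\gamma\hat\Delta(a).\tag{7}$$

Every arm has $g(a)\le f(a)+\frac12\Delta(a)+u(g)\le\max f+u(g)$, and a maximizer of $f$ has $g(a)\ge\max f-u(g)$. Thus $|\max g-\max f|\le u(g)$, and
$$|\hat\Delta(a)-\Delta(a)|\le u(g)+|g(a)-f(a)|\le2u(g)+\tfrac12\Delta(a).\tag{8}$$

By (8), $\Delta(a)\le4u(g)+2\hat\Delta(a)$. Averaging over $p$ and using (7) gives (5).

For any arm $a$, the AM–GM inequality gives
$$|h(a)-f(a)|\le2\gamma\,p(a)\big(h(a)-f(a)\big)^2+\frac1{8\gamma\,p(a)},$$
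while (7) and (8) give
$$\frac1{8\gamma\,p(a)}\le\frac K{8\gamma}+\frac{\hat\Delta(a)}8\le\frac K{8\gamma}+\frac{u(g)}4+\frac3{16}\Delta(a).$$
Combining these, subtracting $\frac12\Delta(a)$, and maximizing over $a$ gives (6). ∎

### B.2 Proof of Theorem 2

If $t\le\beta_{j-1}$, then (4) follows from $\bar R_t\le t$. This covers $j>i$, since then $t\le T_i\le\beta_i\le\beta_{j-1}$. So assume $j\le i$ and $\beta_{j-1}<\infty$. Let $s\ge2$ be the first epoch with $\tau_{s-1}>\beta_{j-1}$. Then
$$n_s=\tau_{s-1}\le\max\{\tau_1,2\beta_{j-1}\}.$$

**Telescoping.** At each context $x$, apply Lemma 2 with $f=f^*(x,\cdot)$, $g=\hat f_m(x,\cdot)$, $h=\hat f_{m+1}(x,\cdot)$ and $\gamma=\gamma_m$. Let $U_m\in[0,1]$ be the average of $u(\hat f_m(x,\cdot))$ over a fresh context. Averaging (5) and (6) gives
$$\mathrm{Reg}_m\le4U_m+\frac{2K}{\gamma_m},\qquad U_{m+1}\le\frac{U_m}4+\frac K{8\gamma_m}+2\gamma_m\varepsilon_m.$$

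Let $N_m$ be the number of rounds of epoch $m$ that are at most $t$, so that $N_{m+1}\le2N_m$. Adding $N_m$ times the first inequality to $8N_{m+1}$ times the second gives
$$N_m\mathrm{Reg}_m\le8\,(N_mU_m-N_{m+1}U_{m+1})+4N_m\frac K{\gamma_m}+16N_{m+1}\gamma_m\varepsilon_m.$$
Sum over $s\le m\le m(t)$. The differences add up to at most $8N_sU_s\le8\tau_{s-1}$, and the rounds before epoch $s$ cost at most $\tau_{s-1}$. Therefore
$$\bar R_t\le9\tau_{s-1}+\sum_{m=s}^{m(t)}\Big(4N_m\frac K{\gamma_m}+16N_{m+1}\gamma_m\varepsilon_m\Big).\tag{9}$$

**Substituting the parameters.** Fix $s\le m\le m(t)$. We have $\tau_{m-1}<t\le T_i$, so by Lemma 1(b) class $i$ is still in $\mathcal I_m$. Every $k<j$ has $\beta_k<\tau_{s-1}$, so it was deleted before epoch $s$. Hence $j\le i_m\le i$, and (3) gives
$$\gamma_{m,i}\le\gamma_m\le\gamma_{m,j}.$$

Since $\tau_{m-1}<T_i\le\tau_{m_i^*}$, we also have $m\le m_i^*$. So some $m'\ge m$ satisfies $C_0\min_{k\le i}B_k\le\xi_{m',i}\le\kappa\xi_{m,i}$. Lemma 1(a), applied to the minimizing $k$, gives $\varepsilon_m\le2\kappa\xi_{m,i}$. Consequently,
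$$\frac K{\gamma_m}\le\sqrt{8K\xi_{m-1,i}}\le3W_m,$$
$$\gamma_m\varepsilon_m\le\frac{\gamma_{m,j}}{\gamma_{m,i}}\sqrt{\frac K{8\xi_{m-1,i}}}\cdot2\kappa\xi_{m,i}\le\frac34\kappa^{3/2}W_{m+1}.$$
The first line uses $\gamma_{m-1,j}\ge\gamma_{m-1,i}$, and the second uses $\xi_{m,i}\le\kappa\xi_{m-1,i}$. The sum in (9) is thus at most $24\kappa^{3/2}\sum_{m\ge2}N_mW_m$, which proves (4). ∎

### B.3 Proof of Theorem 1

We first check that the rates (2) satisfy (3) with $\kappa=3$. The ordering in the class index is immediate. For $m'\ge m$, write $n_{m'}=2^\ell n_m$. Then $m'-m\le\ell+1$, so $m'/m\le\ell+2$. Using $n_m\ge2$ and $1/\zeta_m\ge4$,
$$\frac{\xi_{m',i}}{\xi_{m,i}}\le\frac{(1+\ell)\big(1+\log_2(m'/m)\big)}{2^\ell}\le\frac{(\ell+1)(\ell+2)}{2^\ell}\le3.$$

As before, the case $j>i$ is trivial. For $j\le i$, we have $\gamma_{m,j}/\gamma_{m,i}\le\sqrt{d_i/d_j}$ in every epoch. A round $t'\in(\tau_1,t]$ in epoch $m$ satisfies $t'/4\le n_{m-1}\le t$ and $m-1\le\log_2t$. Since $\sum_{t'\le t}1/\sqrt{t'}\le2\sqrt t$,
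$$\sum_{t'=\tau_1+1}^tW_{m(t')}\le4\sqrt{\frac{d_i}{d_j}}\sqrt{C_1Kd_i\,t\ln(t)\ln\Big(\frac{4M(\log_2t)^2}{\delta}\Big)}.$$
For $t\ge3$, the last logarithm and $\ln(6/\delta)$ are both $\mathcal O(\ln(M\ln(t)/\delta))$. Theorem 2 now gives the claimed bound on $\bar R_t$, and Lemma 1(c) gives it for $R_t$. ∎
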